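\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
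\DeclareMathOperator{\Arw}{Arw}
\DeclareMathOperator{\DArw}{DArw}

\begin{document}
\title[Smallest Structure-preserving Semidefinite Representations]{On Smallest Structure-preserving Semidefinite Representations of Second-order Conic Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
A second-order conic optimization (SOCO) problem over Lorentz cones of dimensions $n_1,\dots,n_r\ge3$ can be written as a semidefinite optimization (SDO) problem of order $\sum_i n_i$ by means of arrow-head matrices. The known solution mappings preserve feasibility, optimality and maximal complementarity, but not the central path. We give a representation of order $2r\lceil\sqrt{\max_i n_i-2}\,\rceil$, with explicit mappings, that also preserves the primal-dual central path, strict complementarity and the singularity degree. No representation of smaller order preserves the central path. For every possible order, we find the exact number of additional constraints needed to preserve all these properties. Without the central path requirement, we determine all attainable combinations of block orders and additional constraints. Finally, we characterize the representations that preserve the singularity degree, and we compute how degeneracy changes.

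\noindent{\bf Keywords.} Second-order Conic Optimization; Semidefinite Representation; Central Path; Optimal Partition; Singularity Degree.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C22, 90C25, 90C51.\par}

\section{Introduction}
Every second-order conic optimization (SOCO) problem can be posed as a semidefinite optimization (SDO) problem, because a vector belongs to the Lorentz cone exactly when its arrow-head matrix is positive semidefinite \cite{AG}. This is one representation among many. Its cost is measured by the order of the matrices and the number of constraints. Its quality is measured by how much of the primal-dual structure of the SOCO problem it retains.

Sim and Zhao \cite{SZ} related the solutions of a SOCO problem to those of its arrow-head representation. Sampourmahani, Mohammadisiahroudi and Terlaky \cite{SMT} described the full solution mappings for two representations of order $\sum_i n_i$, where $n_1,\dots,n_r$ are the dimensions of the cones. They proved that mappings of maximal rank preserve maximal complementarity, and they asked what happens to degeneracy and to the singularity degree. On the side of cost, Li and Shu \cite{LS}, improving on Kummer \cite{Kum}, recently found the least order for a single cone of dimension $n$. It is $n-1$ without auxiliary variables, and $\lceil2\sqrt{n-2}\,\rceil$ when their number is unrestricted.

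In this paper, we strengthen the mapping theorems of \cite{SMT} and determine the exact cost of doing so. Our main result, Theorem \ref{th:central}, shows that the whole primal-dual central path can be preserved as well, and that the least order for which this is possible is
\[
2r\Big\lceil\sqrt{\max\nolimits_i n_i-2}\,\Big\rceil .
\]
For each order, it also gives the least number of auxiliary variables needed to preserve both the central path and strict complementarity. For a single cone, the order must be exponential in $n$ without auxiliary variables, while one auxiliary variable reduces it to at most $2(n-2)$.

Furthermore, Theorem \ref{th:size} lists all attainable sizes when the central path is disregarded, for any number of cones, any block structure and any number of auxiliary variables. The two values of \cite{LS} are its extreme cases for one cone and one block. Every attainable size is realized with mappings that have all the properties proved in \cite{SMT}. Theorems \ref{th:sd} and \ref{th:deg} answer the question of \cite{SMT}. Our lower bounds concern representations that depend on the cones only, and hence apply to all problem data.

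We write $\Sym^N$ for the real symmetric matrices of order $N$, and $\Sym^N_+$ for the positive semidefinite ones. The range of a matrix is $\cR(\cdot)$, the Frobenius norm is $\|\cdot\|_F$, and $\oplus$ forms block diagonal matrices. A star denotes an adjoint map or a dual cone. Superscripts on vectors refer to cones, and subscripts to entries. We put $t(q)=q(q+1)/2$.

Section \ref{sec:pre} collects the definitions. Section \ref{sec:size} determines the attainable sizes, and Section \ref{sec:central} treats the central path. Section \ref{sec:part} deals with the optimal partition, the singularity degree and degeneracy. Section \ref{sec:con} concludes, and the longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
Let $\cL^\nu=\{s\in\R^\nu:s_1\ge\|s_{2:\nu}\|\}$ and $\cL=\cL^{n_1}\times\dots\times\cL^{n_r}\subset\R^n$. Lorentz cones of dimension one or two are polyhedral, and we assume throughout that $n_i\ge3$. Put $d_i=n_i-2$ and $d_{\max}=\max_i d_i$. An \emph{instance} is a primal-dual pair
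\begin{equation}\label{eq:soco}
\min\{c^Tx:\ Ax=b,\ x\in\cL\},\qquad
\max\{b^Ty:\ A^Ty+s=c,\ s\in\cL\},
\end{equation}
where $A$ has linearly independent rows $a_1^T,\dots,a_m^T$.

For a single cone, let $e=(1;0)$, $Js=(s_1;-s_{2:\nu})$, $\det(s)=s^TJs$ and $s^{-1}=Js/\det(s)$. Let $\rk(s)$ be $0$ at the origin, $1$ at the other boundary points, and $2$ in the interior. On $\cL$, the vectors $e$, $Js$ and $s^{-1}$ are formed cone by cone, while $\det(s)=\prod_i\det(s^i)$ and $\rk(s)=\sum_i\rk(s^i)$. Thus $s^Ts^{-1}=r$ and $\nabla\log\det(s)=2s^{-1}$.

A pair $x,s\in\cL$ is \emph{strictly complementary} if $x^Ts=0$ and $x+s\in\inte\cL$, or equivalently if $x\in\ri(\cL\cap s^\perp)$. In each cone, either one of $x^i,s^i$ is zero and the other is interior, or both are nonzero boundary points and $x^i$ is a positive multiple of $Js^i$. In particular, $\rk(x)+\rk(s)=2r$. For SDO, the corresponding conditions are $XS=0$ and $X+S\succ0$.

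An optimal solution is \emph{maximally complementary} if it lies in the relative interior of the primal-dual optimal set. When the duality gap is zero, such a solution determines the \emph{optimal partition} \cite{SMT}. For SOCO, the index $i$ belongs to $\bar\cB,\bar\cN,\bar\cR,\bar\cT_1,\bar\cT_2$ or $\bar\cT_3$ according as $(\rk(x^i),\rk(s^i))$ equals $(2,0),(0,2),(1,1),(0,0),(1,0)$ or $(0,1)$. For SDO, the partition consists of $\cB=\cR(X)$, $\cN=\cR(S)$ and $\cT=(\cB+\cN)^\perp$.

If both problems are strictly feasible, then for each $\mu>0$ there is a unique strictly feasible solution with $x=\mu s^{-1}$. These solutions form the \emph{central path}. For SDO, the equation is $X=\mu S^{-1}$.

The following notion is a lifted representation in the sense of Chua and Tun\c{c}el \cite{CT}.

\begin{definition}
A \emph{representation} of $\cL$ of \emph{order} $N$ with $\ell$ \emph{auxiliary variables} is a pair of linear maps $G:\R^n\to\Sym^N$ and $H:\R^\ell\to\Sym^N$ such that
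\[
\cL=\{s:\ G(s)+H(z)\succeq0\text{ for some }z\}.
\]
It has \emph{block orders} $N_1,\dots,N_h$ if all the matrices $G(s)$ and $H(z)$ are block diagonal with blocks of these orders. It is \emph{regular} if
\begin{itemize}
\item[(R1)] $G(s)+H(z)\succ0$ for some $(s,z)$, and
\item[(R2)] $H(z)\succeq0$ only for $z=0$.
\end{itemize}
\end{definition}

The \emph{SDO counterpart} of \eqref{eq:soco} is the primal-dual pair
\begin{align*}
&\min\{\Tr(G(c)X):\ \Tr(G(a_j)X)=b_j\ (j=1,\dots,m),\ H^*(X)=0,\ X\succeq0\},\\
&\max\{b^Ty:\ S=G(c-A^Ty)+H(z),\ S\succeq0\}.
\end{align*}
So each auxiliary variable costs one additional primal constraint.

Let $V$ be the space of all matrices $G(s)+H(z)$, and put $\sigma(G(s)+H(z))=s$. This is well defined, since $G(s)+H(z)=0$ implies $\pm s\in\cL$. Let $V'=\ker H^*$, and let $\pi$ be the restriction of $G^*$ to $V'$. Then $V'=(\ker\sigma)^\perp$, $\ker\pi=V^\perp$, and
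\begin{equation}\label{eq:pair}
\Tr(XS)=\pi(X)^T\sigma(S)\qquad(X\in V',\ S\in V).
\end{equation}
The \emph{fibers} over $x$ and $s$ are
\[
\cX(x)=\{X\in V'\cap\Sym^N_+:\pi(X)=x\},\qquad
\cS(s)=\{S\in V\cap\Sym^N_+:\sigma(S)=s\}.
\]
The next lemma is standard conic duality; compare \cite{CT}.

\begin{lemma}\label{lem:fib}
Under {\rm(R1)}, the fiber $\cX(x)$ is compact, and it is nonempty exactly when $x\in\cL$. If the representation is regular, then exchanging $(V,\sigma)$ with $(V',\pi)$ gives another regular representation, called the transpose. In that case, a fiber contains a positive definite matrix exactly when it lies over $\inte\cL$.
\end{lemma}
\begin{proof}
Under (R1), the dual cone of $\{(s,z):G(s)+H(z)\succeq0\}$ is $\{(G^*(X),H^*(X)):X\succeq0\}$. It contains $(x,0)$ exactly when $x\in\cL^*=\cL$. Boundedness follows from \eqref{eq:pair} with $S\succ0$. Hence a right inverse of $\pi$ and a bijective parametrization of $\ker\pi$ form a representation. A subspace contains a positive definite matrix exactly when its orthogonal complement contains no nonzero positive semidefinite matrix. So this representation is regular if the original one is. Finally, a linear map sends the relative interior of a convex set onto the relative interior of its image.
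\end{proof}

Consequently, for a regular representation, every choice of $X\in\cX(x)$ and $S\in\cS(s)$, with $y$ unchanged, preserves feasibility and both objective values. So does the inverse mapping given by $\pi$ and $\sigma$. These mappings are \emph{admissible} in the terminology of \cite{SMT}. As in that paper, a mapping is \emph{proper} if it selects matrices of maximal rank in the fibers.

\begin{definition}
A regular representation is \emph{strict} if every strictly complementary pair $x,s\in\cL$ has matrices $X\in\cX(x)$ and $S\in\cS(s)$ with $X+S\succ0$. A regular representation is \emph{central} if, for every strictly feasible instance, $\pi$ maps the primal central path of the counterpart into the primal central path of the instance.
\end{definition}

No relation between the path parameters is assumed here. Lemma \ref{lem:central} will show that such a relation follows, and that the dual paths correspond too.

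\begin{example}\label{ex:arrow}
Let
\[
\Arw(s^i)=\begin{pmatrix}s^i_1&(s^i_{2:n_i})^T\\ s^i_{2:n_i}&s^i_1I\end{pmatrix},
\qquad \DArw(s)=\bigoplus_i\Arw(s^i).
\]
The dual side representation of \cite{SMT} is $G=\DArw$, with $N=n$ and $\ell=0$. Their primal side representation is its transpose, with $\ell=t(n)-n$. Both are strict. Indeed, if $x^i,s^i$ are complementary nonzero boundary points, then $x^i(x^i)^T/(2x^i_1)$ lies over $x^i$, and its range is the kernel of $\Arw(s^i)$. The other cases follow from Lemma \ref{lem:fib}.

Now let $r=1$. Since $\det\Arw(s)=s_1^{n-2}\det(s)$, the central point $X=\mu\Arw(s)^{-1}$ is mapped to
\[
x=\mu\nabla\log\det\Arw(s)=\mu\Big(\frac{n-2}{s_1}\,e+2s^{-1}\Big).
\]
This is a multiple of $s^{-1}$ only if $s_{2:n}=0$.
\end{example}

Chua and Tun\c{c}el \cite{CT} proved that representations without auxiliary variables preserve strict complementarity, and they studied the transformations between the two central paths. Further comparisons for the arrow-head representation appear in \cite{BR,RR}. The classical way to avoid the defect in Example \ref{ex:arrow} is to write a power of $\det(s)$ as the determinant of a linear pencil, using a Clifford algebra; see Netzer and Thom \cite{NT}. The resulting matrices have exponential order.

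Our lower bounds use the following known results.
\begin{itemize}
\item[(F1)] A nonempty bounded subset of $\Sym^\nu_+$ defined by $w$ affine equations contains a matrix whose rank $q$ satisfies $t(q)\le w$ (the Barvinok--Pataki bound; see \cite{Pat}).
\item[(F2)] If moreover $w\le t(g)$ and $2\le g\le\nu-1$, then the set contains a matrix of rank at most $g-1$ (Barvinok \cite{Bar}).
\item[(F3)] Write $k$ as an odd multiple of $2^{4\alpha+\beta}$ with $0\le\beta\le3$, and put $\rho(k)=8\alpha+2^\beta$. A linear map $E:\R^d\to\R^{k\times k}$ with $E(\xi)^TE(\xi)=\|\xi\|^2I$ exists if and only if $d\le\rho(k)$ (Hurwitz and Radon; see \cite{Sh}).
\end{itemize}

\section{From SOCO to SDO: Trading Order for Constraints}\label{sec:size}
We begin with a single cone $\cL^n$, put $d=n-2$, and then pass to products.

\subsection{Derivation and Solution Mapping}
For $s\in\R^n$, put $u=s_1+s_2$, $v=s_1-s_2$ and $\xi=s_{3:n}$. Define $u',v',\xi'$ from $x$ in the same way. Then
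\[
\det(s)=uv-\|\xi\|^2,\qquad x^Ts=\tfrac12(uu'+vv')+\xi^T\xi',
\]
and $s\in\cL^n$ exactly when $u$, $v$ and $\det(s)$ are nonnegative.

Fix a linear map $M:\R^d\to\R^{p\times q}$ with $\|M(\xi)\|_F=\|\xi\|$. Fix also a subspace $\cW\subseteq\Sym^q$ that contains $I_q$ and all the matrices $M(\xi)^TM(\xi)$. Let
\begin{equation}\label{eq:G}
G(s)=\begin{pmatrix}uI_p&M(\xi)\\ M(\xi)^T&\frac vq I_q\end{pmatrix},
\end{equation}
and let $H$ parametrize $\{0\oplus W:W\in\cW,\ \Tr W=0\}$ bijectively. Writing $M=M(\xi)$ and $M'=M(\xi')$, define for $s,x\in\cL^n$
\begin{equation}\label{eq:maps}
S(s)=\begin{pmatrix}uI_p&M\\ M^T&\frac{M^TM}{u}+\frac{\det(s)}{qu}I_q\end{pmatrix},\qquad
X(x)=\frac12\begin{pmatrix}\frac{M'M'^T}{v'}+\frac{\det(x)}{pv'}I_p&M'\\ M'^T&v'I_q\end{pmatrix}.
\end{equation}
If $u=0$, put $S(s)=0\oplus\frac vqI_q$. If $v'=0$, put $X(x)=\frac{u'}{2p}I_p\oplus0$.

For $\cW=\Sym^q$, the pencil and the matrix $S(s)$ are homogeneous forms of those in \cite[Theorem 1.4]{LS}, where the construction is adapted from \cite{Th}. We add the primal matrix $X(x)$ and the freedom to choose $\cW$.

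\begin{theorem}\label{th:map}
The pair $(G,H)$ is a strict representation of $\cL^n$ of order $p+q$ with $\dim\cW-1$ auxiliary variables, and \eqref{eq:maps} is a proper admissible mapping. If $p=q=k$, then
\begin{equation}\label{eq:inv}
X(\mu s^{-1})\,S(s)=\frac{\mu}{2k}I\qquad(s\in\inte\cL^n,\ \mu>0).
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $G(s)+H(z)\succeq0$, and let $W$ be its lower right block. Then $u\ge0$ and $v=\Tr W\ge0$. If $u=0$, then $\xi=0$. If $u>0$, then $W\succeq M^TM/u$, and taking traces gives $\det(s)\ge0$. Thus $s\in\cL^n$.

Conversely, the matrices \eqref{eq:maps} are positive semidefinite by the Schur complement criterion, and positive definite over interior points. The lower right block of $S(s)$ belongs to $\cW$ and has trace $v$, so $S(s)\in\cS(s)$. Hence $(G,H)$ is a representation satisfying (R1). Condition (R2) holds because $H(z)$ has trace zero. The upper left block of $X(x)$ has trace $u'/2$, so
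\[
\Tr\big(X(x)(G(s)+H(z))\big)=\tfrac12(uu'+vv')+\xi^T\xi'=x^Ts
\]
for all $(s,z)$. Therefore $X(x)\in\cX(x)$.

Let $x,s$ be strictly complementary. Then $X(x)S(s)=0$ by \eqref{eq:pair}. If one of the points is interior, its matrix is positive definite. Otherwise $x=\lambda Js$ with $\lambda>0$, so $v'=\lambda u$. The ranks of $S(s)$ and $X(x)$ are then $p$ and $q$ if $u>0$, and $q$ and $p$ if $u=0$. In every case $X(x)+S(s)\succ0$, which proves strictness. Every member of $\cX(x)$ annihilates $S(s)$, so $X(x)$ has maximal rank. The same holds for $S(s)$. Since every point belongs to a strictly complementary pair, the mapping is proper.

Finally, $x=Js$ gives $v'=u$, $M'=-M$ and $\det(x)=\det(s)$. For $p=q=k$, block multiplication yields $X(Js)S(s)=\frac{\det(s)}{2k}I$. Since $X(\cdot)$ is positively homogeneous, \eqref{eq:inv} follows.
\end{proof}

\subsection{Ranks on the Boundary}
The next lemma shows that an arbitrary representation contains a map playing the role of $M$. It is a differential version of the dimension count on Grassmannians in \cite{LS}. Its metric conclusion (ii) will also be needed in Section \ref{sec:central}.

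\begin{lemma}\label{lem:local}
Consider a representation of $\cL^n$ that satisfies {\rm(R1)} and has block orders $N_1,\dots,N_h$. Suppose that $\cS(s)$ contains a matrix of rank at most $k$ for every boundary point $s$. Then there exist a nonzero boundary point $x_0$, a block diagonal $S_0\succeq0$ with block ranks $p_j$ satisfying $\sum_jp_j\le k$, and a linear map $D$ from $\R^d$ to the block diagonal matrices with blocks of size $N_j\times p_j$, such that
\begin{itemize}
\item[(i)] $\cX(x_0)=\{X\succeq0:\ XS_0=0,\ H^*(X)=0,\ \Tr(G(e)X)=1\}$;
\item[(ii)] $\|X^{1/2}D(\xi)\|_F=\|\xi\|$ for all $X\in\cX(x_0)$ and $\xi\in\R^d$.
\end{itemize}
In particular, $d\le k\rank X$ for every $X\in\cX(x_0)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\subsection{Generalization to Multiple SOCs}
A direct sum of strict representations is strict. For the representations of Theorem \ref{th:map}, we use the mapping
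\begin{equation}\label{eq:sum}
X(x)=\bigoplus_iX(x^i),\qquad S(s)=\bigoplus_iS(s^i).
\end{equation}
It is proper, again because $X(x)+S(s)\succ0$ for strictly complementary pairs.

A general representation may couple the cones. The next lemma separates them. It follows the idea of the block triangular bound for positive semidefinite rank \cite{FGPRT}, but it also keeps track of the auxiliary variables.

\begin{lemma}\label{lem:split}
Consider a representation of $\cL$ with block orders $N_1,\dots,N_h$ and $\ell$ auxiliary variables. Each $\cL^{n_i}$ has a representation satisfying {\rm(R1)}, with block orders $N_{i1},\dots,N_{ih}\ge0$ and $\ell_i$ auxiliary variables, such that the following hold.
\begin{itemize}
\item[(i)] $\sum_iN_{ij}\le N_j$ for all $j$, and $\sum_i\ell_i\le\ell$.
\item[(ii)] The $i$-th order is $\theta_i-\theta_{i-1}$, where $\theta_0=0$ and $\theta_i$ is the largest rank in the fibers $\cS(s)$ with $s^{i+1}=\dots=s^r=0$.
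\item[(iii)] There is a matrix $Q_i$ such that, if $x$ and $s$ vanish outside the $i$-th cone, then $Y\mapsto Q_i^TYQ_i$ maps $\cX(x)$ and $\cS(s)$ into the corresponding fibers over $x^i$ and $s^i$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:split}.
\end{proof}

\begin{theorem}\label{th:size}
For nonnegative integers $N_1,\dots,N_h$ and $\ell$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cL$ has a representation with block orders at most $N_1,\dots,N_h$ and at most $\ell$ auxiliary variables.
\item[(b)] $\cL$ has a strict representation within the same bounds.
\item[(c)] There are nonnegative integers $p_{ij},q_{ij}$ such that
\[
\sum_jp_{ij}q_{ij}\ge d_i\ \text{ for all }i,\qquad
\sum_i(p_{ij}+q_{ij})\le N_j\ \text{ for all }j,\qquad
\sum_{i,j}t(q_{ij})\le\ell+r .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Assume (c), and replace every pair with $p_{ij}q_{ij}=0$ by $(0,0)$. For the $i$-th cone, choose an isometry $M$ from $\R^{d_i}$ into the block diagonal matrices with blocks of size $p_{ij}\times q_{ij}$, and take $\cW=\bigoplus_j\Sym^{q_{ij}}$. Theorem \ref{th:map} gives a strict representation with $\sum_jt(q_{ij})-1$ auxiliary variables. Form the direct sum over $i$, and group the rows and columns by $j$. This proves (b), which implies (a).

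Assume (a). By Lemma \ref{lem:split}(i), it suffices to prove (c) for $r=1$ under (R1). Apply Lemma \ref{lem:local} with $k=N$. Replacing the off-diagonal blocks by zero maps $\cX(x_0)$ into itself. So the block diagonal members of $\cX(x_0)$ form a nonempty compact convex set. Let $X$ be an extreme point of this set, with block ranks $q_j$.

Since $XS_0=0$, we have $p_j+q_j\le N_j$. The linear map $\xi\mapsto X^{1/2}D(\xi)$ is injective and takes values in a space of dimension $\sum_jp_jq_j$, so $d\le\sum_jp_jq_j$. For the last inequality we use the perturbation argument of \cite{Pat}. If $\sum_jt(q_j)>\ell+1$, there is a nonzero symmetric block diagonal $\Delta$ with $\cR(\Delta)\subseteq\cR(X)$, $H^*(\Delta)=0$ and $\Tr(G(e)\Delta)=0$. By Lemma \ref{lem:local}(i), $X\pm\varepsilon\Delta\in\cX(x_0)$ for small $\varepsilon>0$. This contradicts the choice of $X$.
\end{proof}

Optimizing the integers in (c) gives the following special cases.

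\begin{corollary}\label{cor:size}
The least order of a representation of $\cL$ is $\sum_i\lceil2\sqrt{d_i}\,\rceil$, and without auxiliary variables it is $\sum_i(n_i-1)$. For a single cone, the least order with at most $\ell$ auxiliary variables is
\[
\min\big\{q+\lceil d/q\rceil:\ q\ge1,\ t(q)\le\ell+1\big\},
\]
and the least number of blocks of order at most $\nu$, for $\nu\ge2$, is $\lceil d/\lfloor\nu^2/4\rfloor\rceil$.
\end{corollary}

\section{From SOCO to SDO: Preserving the Central Path}\label{sec:central}
\subsection{Derivation and Solution Mapping}
We first express centrality in terms of determinants and ranks.

\begin{lemma}\label{lem:central}
For a regular representation of order $N$, put $\kappa=N/(2r)$. The following are equivalent.
\begin{itemize}
\item[(a)] The representation is central.
\item[(b)] For every $s\in\inte\cL$, some positive definite $S\in\cS(s)$ satisfies $S^{-1}\in\cX(2\kappa s^{-1})$.
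\item[(c)] There is $C>0$ such that $\max\{\det S:S\in\cS(s)\}=C\det(s)^\kappa$ for all $s\in\inte\cL$.
\end{itemize}
In this case, the inverse mapping sends the primal-dual central point of the counterpart with parameter $\mu/(2\kappa)$ to that of the instance with parameter $\mu$. Moreover,
\begin{equation}\label{eq:rank}
\rank X\le\kappa\rk(x),\quad \rank S\le\kappa\rk(s)\qquad(X\in\cX(x),\ S\in\cS(s)).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:central}.
\end{proof}

An arrow-head matrix of a nonzero boundary point of the largest cone has rank $\max_in_i-1>n/(2r)$. So \eqref{eq:rank} shows that neither representation of \cite{SMT} is central.

For positive integers $d,k$ with $k^2\ge d$, put $g=\lceil d/k\rceil\le k$ and
\begin{equation}\label{eq:gamma}
\gamma_k(d)=
\begin{cases}
0&\text{if }d\le\rho(k),\\
t(g)&\text{if }d>\rho(k)\text{ and }g<k,\\
t(k)-1&\text{if }d>\rho(k)\text{ and }g=k.
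\end{cases}
\end{equation}

\begin{lemma}\label{lem:upper}
If $k^2\ge d$, then the data of Theorem \ref{th:map} can be chosen with $p=q=k$ and $\dim\cW-1=\gamma_k(d)$.
\end{lemma}
\begin{proof}
If $d\le\rho(k)$, take $M=E/\sqrt k$ with $E$ from (F3), and $\cW=\R I_k$. This is the classical Clifford construction. Otherwise, let $M$ place the $d\le kg$ entries of $\xi$ in distinct positions of the first $g$ columns. Take $\cW=\Sym^g\oplus\R I_{k-g}$, where the second summand is absent if $g=k$.
\end{proof}

\subsection{The Number of Auxiliary Variables}
The count \eqref{eq:gamma} is optimal. The Clifford construction arises precisely in the case $g=1$, to which Barvinok's theorem (F2) does not apply.

\begin{lemma}\label{lem:lower}
Let $k^2\ge d$. Consider a representation of $\cL^n$ of order at least $2k$ that satisfies {\rm(R1)}. If $\cS(s)$ contains a matrix of rank at most $k$ for every boundary point $s$, then $\ell\ge\gamma_k(d)$.
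\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:local} with one block. The space $Z=\ker S_0$ has dimension at least $k$. The fiber $\cX(x_0)$ is a nonempty bounded set of positive semidefinite matrices on $Z$, defined by $\ell+1$ affine equations. All its members have rank at least $g=\lceil d/k\rceil$. By (F1), $\ell\ge t(g)-1$. It remains to exclude equality when $d>\rho(k)$ and $g<k$.

Suppose that $\ell+1=t(g)$. If $g\ge2$, then $g\le\dim Z-1$, and (F2) gives a member of rank at most $g-1$. This is a contradiction.

If $g=1$, then $\ell=0$. By (R1), $G(\bar s)\succ0$ for some $\bar s$. Since $e-\varepsilon\bar s\in\cL^n$ for small $\varepsilon>0$, also $G(e)\succ0$. Choose $U\in\R^{N\times k}$ with columns in $Z$ and $U^TG(e)U=I_k$. For every unit vector $w\in\R^k$, Lemma \ref{lem:local}(i) gives $Uww^TU^T\in\cX(x_0)$. Part (ii) then gives
\[
\|D(\xi)^TUw\|=\|\xi\|.
\]
The matrix $D(\xi)^TU$ has $k$ columns and at most $k$ rows. Padded with zero rows, it is a map $E$ as in (F3). Hence $d\le\rho(k)$, which is again a contradiction.
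\end{proof}

\subsection{Generalization to Multiple SOCs}
All cones share one path parameter. As a result, the largest cone dictates the order spent on each of them.

\begin{theorem}\label{th:central}
Let $\cL=\cL^{n_1}\times\dots\times\cL^{n_r}$ with $n_i\ge3$.
\begin{itemize}
\item[(a)] For every integer $k\ge\sqrt{d_{\max}}$, there is a strict central representation of order $2rk$ with $\sum_i\gamma_k(d_i)$ auxiliary variables. The mapping \eqref{eq:sum} is admissible and proper for it. For every strictly feasible instance, this mapping sends the primal-dual central point with parameter $\mu$ to that of the counterpart with parameter $\mu/(2k)$.
\item[(b)] Every central representation has order $N\ge2r\lceil\sqrt{d_{\max}}\,\rceil$.
\item[(c)] Every strict central representation has order $2rk$ for some integer $k\ge\sqrt{d_{\max}}$, and it has at least $\sum_i\gamma_k(d_i)$ auxiliary variables.
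\item[(d)] If $r=1$, then every central representation of order $N$, strict or not, has at least $\gamma_{\lfloor N/2\rfloor}(d_1)$ auxiliary variables.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take the direct sum of the representations of Lemma \ref{lem:upper}, with the same $k$ for all cones. It is strict, and \eqref{eq:sum} is admissible and proper. The assertion about central points is \eqref{eq:inv}, and it implies centrality because central points are unique.

(b) Consider a central representation, and put $k=\lfloor\kappa\rfloor$. By \eqref{eq:rank} and Lemma \ref{lem:split}(iii), every primal or dual boundary fiber of the $i$-th separated representation contains a matrix of rank at most $k$. The last assertion of Lemma \ref{lem:local} gives $d_i\le k^2$. Therefore $N=2r\kappa\ge2r\lceil\sqrt{d_{\max}}\,\rceil$.

(c) Given $s\in\cL$, choose $x$ strictly complementary to it. Strictness provides $X$ and $S$ in the fibers with
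\[
N=\rank X+\rank S\le\kappa\rk(x)+\kappa\rk(s)=N .
\]
Hence the largest rank in $\cS(s)$ is exactly $\kappa\rk(s)$, and similarly for $\cX(x)$. Taking $\rk(s)=1$ shows that $\kappa=k$ is an integer. In Lemma \ref{lem:split}(ii) we now have $\theta_i=2ki$, so every separated representation has order $2k$. By the proof of (b), Lemma \ref{lem:lower} applies to each of them. Thus $\ell\ge\sum_i\ell_i\ge\sum_i\gamma_k(d_i)$.

(d) By (b) and \eqref{eq:rank}, Lemma \ref{lem:lower} applies with $k=\lfloor N/2\rfloor$.
\end{proof}

Since $\rho(k)\le2\log_2k+2$, a central representation of $\cL^n$ without auxiliary variables has order at least $2^{d/2}$. With one auxiliary variable, $k=d$ is allowed. Table \ref{tab:size} illustrates Corollary \ref{cor:size} and Theorem \ref{th:central}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
Auxiliary variables, at most&0&1&2&3&6&10&54\\ \hline
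Least order&101&101&52&52&37&29&20\\ \hline
Least order if central&$2^{51}$&200&200&100&68&50&20\\ \hline
\end{tabular}
\medskip
\caption{Exact Sizes for $\cL^{102}$}\label{tab:size}
\end{table}

\begin{remark}\label{rem:share}
The count in (c) needs strictness when $r=2$. For $\cL^5\times\cL^5$, let $(u_i,v_i,\xi_i)$ be the coordinates of $s^i$, and consider
\[
\begin{pmatrix}
u_1I_3&0&\xi_1&0\\ 0&u_2I_3&0&\xi_2\\ \xi_1^T&0&v_1&z\\ 0&\xi_2^T&z&v_2
\end{pmatrix}\oplus zI_4 .
\]
This is a regular representation of order $12$ with one auxiliary variable. Its determinant is $(u_1u_2)^3(\eta-z^2)z^4$, where $\eta=\det(s)/(u_1u_2)$. The maximum over an interior fiber is $\frac4{27}\det(s)^3$, so the representation is central. A strict central one of this order needs $2\gamma_3(3)=2$ auxiliary variables.
\end{remark}

\section{Mapping the Optimal Partition and the Singularity Degree}\label{sec:part}
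In this section the representation is regular. A matrix of maximal rank in a fiber has a range that contains the ranges of all other members. Denote this range by $\cB(x)$ for $\cX(x)$, and by $\cN(s)$ for $\cS(s)$. For $x,x'\in\cL$,
\begin{equation}\label{eq:mono}
x-\varepsilon x'\in\cL\text{ for some }\varepsilon>0\quad\Longrightarrow\quad\cB(x')\subseteq\cB(x),
\end{equation}
because $\cX(x-\varepsilon x')+\varepsilon\cX(x')\subseteq\cX(x)$. The same holds for $\cN$.

\subsection{The Optimal Partition}
The following theorem extends \cite[Theorems 5.2 and 5.3]{SMT} to every regular representation.

\begin{theorem}\label{th:part}
A proper mapping sends a maximally complementary solution $(x,y,s)$ to a maximally complementary solution of the counterpart. If the duality gap is zero, the optimal partition of the counterpart has $\cB=\cB(x)$ and $\cN=\cN(s)$.
\end{theorem}
\begin{proof}
Let $X\in\cX(x)$ have maximal rank, and let $X'$ be any primal optimal matrix. Then $x'=\pi(X')$ is optimal. Since $x$ is in the relative interior of the optimal set, $x-\varepsilon x'\in\cL$ for small $\varepsilon>0$. By \eqref{eq:mono}, $\cR(X')\subseteq\cR(X)$. Thus $X+\varepsilon(X-X')$ is positive semidefinite, and hence optimal, for small $\varepsilon>0$. This places $X$ in the relative interior of the optimal set. The dual argument is the same.
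\end{proof}

For a strict central representation of order $2rk$, the proof of Theorem \ref{th:central}(c) gives $\dim\cB=k\rk(x)$ and $\dim\cN=k\rk(s)$. Table \ref{tab:part} lists the contribution of each cone. Unlike the tables in \cite{SMT}, it is symmetric in the primal and the dual.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$i\in$&$\bar\cB$&$\bar\cN$&$\bar\cR$&$\bar\cT_1$&$\bar\cT_2$&$\bar\cT_3$\\ \hline
$\dim\cB$&$2k$&0&$k$&0&$k$&0\\ \hline
$\dim\cN$&0&$2k$&$k$&0&0&$k$\\ \hline
$\dim\cT$&0&0&0&$2k$&$k$&$k$\\ \hline
\end{tabular}
\medskip
\caption{The Optimal Partition under a Strict Central Representation}\label{tab:part}
\end{table}

\subsection{Singularity Degree}
Let $K$ be $\cL$ or $\Sym^N_+$, and let $\cA$ be an affine set that meets $K$. Write $\cA^\perp$ for the set of vectors orthogonal to every point of $\cA$. A \emph{facial reduction step} replaces a face $F\supseteq\cA\cap K$ by $F\cap w^\perp$, where $w\in F^*\cap\cA^\perp$. The \emph{singularity degree} is the least number of steps leading from $K$ to the smallest face containing $\cA\cap K$ \cite{St,DW}. For \eqref{eq:soco}, the set $\cA$ is $\{x:Ax=b\}$ on the primal side and $c+\cR(A^T)$ on the dual side. The corresponding sets for the counterpart are $\pi^{-1}(\cA)$ and $\sigma^{-1}(\cA)$.

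\begin{theorem}\label{th:sd}
A regular representation never decreases the singularity degree of a feasible primal or dual problem. Moreover, the following are equivalent.
\begin{itemize}
\item[(a)] The representation is strict.
\item[(b)] For every instance, a strictly complementary optimal solution exists if and only if one exists for the counterpart.
\item[(c)] Every feasible primal or dual problem has the same singularity degree as its counterpart.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sd}.
\end{proof}

\subsection{Degeneracy}
For $w\in\cA\cap K$, put
\[
\delta(w)=\dim\big((\cA-\cA)^\perp\cap\spn(K\cap w^\perp)\big).
\]
The point $w$ is \emph{nondegenerate} in the usual sense \cite{AG,AHO} exactly when $\delta(w)=0$.

\begin{theorem}\label{th:deg}
Consider a strict representation and a strictly complementary pair $x,s\in\cL$. Let $X\in\cX(x)$ and $S\in\cS(s)$ have maximal rank. If $s$ is dual feasible, then $\delta(S)=\delta(s)+\dim\cX(x)$. If $x$ is primal feasible, then $\delta(X)=\delta(x)+\dim\cS(s)$.
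\end{theorem}
\begin{proof}
By transposition, it suffices to prove the first formula. Let $P=\{Y\in V':YS=0\}$. By \eqref{eq:pair}, $\delta(S)$ is the dimension of
\[
\{Y\in P:\ \pi(Y)\in(\cA-\cA)^\perp\}.
\]
Strictness gives $\cR(X)=\ker S$, so $X+\varepsilon Y\succeq0$ for each $Y\in P$ and small $|\varepsilon|$. This has two consequences. First, $P$ is spanned by its positive semidefinite members, whose images form $\cL\cap s^\perp$. Hence $\pi(P)=\spn(\cL\cap s^\perp)$. Second, $P\cap\ker\pi$ is the direction space of the affine hull of $\cX(x)$. The rank-nullity theorem, applied to $\pi$ on the displayed space, gives the formula.
\end{proof}

We can now answer the question raised in \cite[Section 6]{SMT}.

\begin{corollary}
Both representations of \cite{SMT} preserve the primal and the dual singularity degree. For the dual side representation and a proper mapping,
\[
\delta(X)=\delta(x),\qquad \delta(S)=\delta(s)+\tfrac12\nu(\nu-1),\qquad\text{where }\nu=\dim\ker\DArw(s).
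\]
Thus primal nondegeneracy is always preserved, and a nondegenerate dual solution stays nondegenerate exactly when $\nu\le1$. For the primal side representation, the roles are exchanged.
\end{corollary}
\begin{proof}
Both representations are strict by Example \ref{ex:arrow}. For $G=\DArw$, every fiber $\cS(s)$ is a point and $V'=\Sym^n$. In the preceding proof we therefore have $\dim P=t(\nu)$. Also $\dim\pi(P)=\nu$, because $\spn(\cL\cap s^\perp)=\ker\DArw(s)$. Hence $\dim(P\cap\ker\pi)=t(\nu)-\nu$.
\end{proof}

\section{Conclusion}\label{sec:con}
We determined all attainable sizes of semidefinite representations of a product of Lorentz cones. Preserving maximal complementarity, strict complementarity and the singularity degree costs nothing beyond these sizes. The least order that also preserves the central path is $2r\lceil\sqrt{d_{\max}}\,\rceil$, and \eqref{eq:gamma} gives the least number of additional constraints at each possible order. Degeneracy increases by the dimension of a complementary fiber.

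One count is not determined here: the least number of auxiliary variables of a central representation that is not required to be strict, when $r\ge2$. Remark \ref{rem:share} shows that different cones can then share auxiliary variables.

\appendix
\section{Proof of Lemma \ref{lem:local}}\label{app:local}
Let $\Omega$ be the unit sphere of $\R^{n-1}$, which has dimension $d$.

\textbf{Step 1.} For a tuple $(p_j)$ with sum at most $k$, consider the block diagonal matrices $B$ whose blocks have size $N_j\times p_j$ and full column rank. The set of $\omega\in\Omega$ for which some such $B$ satisfies $BB^T\in\cS((1;\omega))$ is semialgebraic. These finitely many sets cover $\Omega$, so one of them has nonempty interior in $\Omega$.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is continuously differentiable outside a set of smaller dimension \cite[Chapters 6 and 7]{vdD}. We can therefore choose $B(\omega)$ continuously differentiable near some $\omega_0\in\Omega$. Put $S_0=B(\omega_0)B(\omega_0)^T$ and $x_0=(1;-\omega_0)$.

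\textbf{Step 2.} Let $X\succeq0$ and $H^*(X)=0$, so that $x=\pi(X)\in\cL^n$. By \eqref{eq:pair}, the conditions $XS_0=0$ and $\Tr(G(e)X)=1$ say that $x^T(1;\omega_0)=0$ and $x_1=1$. These hold exactly when $x=x_0$. This proves (i).

\textbf{Step 3.} For $X\in\cX(x_0)$ and $\omega$ near $\omega_0$, identity \eqref{eq:pair} gives
\[
\|X^{1/2}B(\omega)\|_F^2=1-\omega_0^T\omega=\tfrac12\|\omega-\omega_0\|^2 .
\]
In particular, $X^{1/2}B(\omega_0)=0$. Identify the tangent space of $\Omega$ at $\omega_0$ isometrically with $\R^d$. Insert a curve $\omega(\tau)$ through $\omega_0$ with velocity $\xi$, divide by $\tau^2$, and let $\tau\to0$. This proves (ii), with $D$ equal to $\sqrt2$ times the derivative of $B$ at $\omega_0$.

Finally, $X^{1/2}D(\xi)$ has at most $k$ columns, all of them in $\cR(X)$. It depends linearly and injectively on $\xi$, so $d\le k\rank X$. \qed

\section{Proof of Lemma \ref{lem:split}}\label{app:split}
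\textbf{Step 1.} Write $\sigma^i(S)$ for the component of $\sigma(S)$ in the $i$-th cone. For $i=1,\dots,r$, let
\[
C_i=\{S\in V\cap\Sym^N_+:\ \sigma^{i+1}(S)=0,\dots,\sigma^r(S)=0\},
\]
and put $C_0=\{0\}$. Let $V_i=\spn C_i$, choose $S_i\in C_i$ of maximal rank, and put $R_i=\cR(S_i)$. Then $\dim R_i=\theta_i$, and $R_i$ contains the range of every member of $V_i$.

Since $S_i$ is block diagonal, $R_i$ is a direct sum of subspaces of the coordinate blocks. So $R_i\cap R_{i-1}^\perp$ has an orthonormal basis forming a block diagonal matrix $Q_i$, with blocks of size $N_j\times N_{ij}$. These spaces are mutually orthogonal, which gives $\sum_iN_{ij}\le N_j$.

\textbf{Step 2.} The map $\sigma^i:V_i\to\R^{n_i}$ is onto and vanishes on $V_{i-1}$. Choose a linear right inverse $\Gamma_i$, and a complement $U_i$ of $V_{i-1}$ in its kernel. Put $\ell_i=\dim U_i$, identify $U_i$ with $\R^{\ell_i}$, and define
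\[
G_i(s^i)=Q_i^T\Gamma_i(s^i)Q_i,\qquad H_i(Z)=Q_i^TZQ_i\quad(Z\in U_i).
\]
Since $\ell_i=\dim V_i-\dim V_{i-1}-n_i$, we get $\sum_i\ell_i=\dim V_r-n\le\ell$. This gives the counts in (i) and (ii). Compression by $Q_i$ annihilates $V_{i-1}$. Hence the matrices $G_i(s^i)+H_i(Z)$ are exactly the matrices $Q_i^TSQ_i$ with $S\in V_i$ and $\sigma^i(S)=s^i$.

\textbf{Step 3.} If $s\in\cL$ vanishes outside the $i$-th cone, then $\cS(s)\subseteq C_i$. Compressing its members gives positive semidefinite matrices over $s^i$.

Conversely, let $S\in V_i$ satisfy $Q_i^TSQ_i\succeq0$, and let $\varepsilon>0$. Then $S+\varepsilon S_i$ is positive definite on $R_i\cap R_{i-1}^\perp$. By the Schur complement criterion, $S+\varepsilon S_i+\tau S_{i-1}$ is positive definite on $R_i$ for large $\tau$, and so it is positive semidefinite. Therefore $\sigma^i(S)+\varepsilon\sigma^i(S_i)\in\cL^{n_i}$. Letting $\varepsilon\to0$ gives $\sigma^i(S)\in\cL^{n_i}$. Thus $(G_i,H_i)$ is a representation. It satisfies (R1) because $Q_i^TS_iQ_i\succ0$.

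\textbf{Step 4.} Let $X\in\cX(x)$, where $x$ vanishes outside the $i$-th cone. Then $\Tr(XS_{i-1})=0$, so $X$ vanishes on $R_{i-1}$. For all $S\in V_i$, it follows that
\[
\Tr\big((Q_i^TXQ_i)(Q_i^TSQ_i)\big)=\Tr(XS)=(x^i)^T\sigma^i(S).
\]
Hence $Q_i^TXQ_i$ belongs to the fiber over $x^i$, which completes (iii). \qed

\section{Proof of Lemma \ref{lem:central}}\label{app:central}
\textbf{Step 1.} For $s\in\inte\cL$, the compact fiber $\cS(s)$ contains a unique matrix $S_s$ of maximal determinant. It is the only positive definite member with $H^*(S_s^{-1})=0$. Since $H$ is injective, the Hessian of $\log\det(G(s)+H(z))$ in $z$ is negative definite. By the implicit function theorem, $S_s$ is smooth in $s$, and
\[
\nabla_s\log\det S_s=\pi(S_s^{-1}).
\]
As $\nabla\log\det(s)=2s^{-1}$, statements (b) and (c) are equivalent.

\textbf{Step 2.} Assume (a), fix $s\in\inte\cL$, and put $x=\pi(S_s^{-1})$. Then $x\in\inte\cL$ and $x^Ts=N$. The instance with $c=s$, $A=s^T$ and $b=N$ is strictly feasible. The solution $(X,y,S)=(S_s^{-1},0,S_s)$ is on the central path of its counterpart, so $x$ is on its primal central path. Every dual slack of this instance is a multiple of $s$, and hence $x=\lambda s^{-1}$ for some $\lambda$. Now $N=x^Ts=\lambda r$ gives $\lambda=2\kappa$, which is (b).

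Conversely, assume (b), and let $(x,y,s)$ be the central point of an instance with parameter $\mu$. Then $\frac\mu{2\kappa}S_s^{-1}\in\cX(x)$. So $(\frac\mu{2\kappa}S_s^{-1},y,S_s)$ is the unique central point of the counterpart with parameter $\mu/(2\kappa)$. This proves (a) and the assertion about the parameters.

\textbf{Step 3.} Assume (c). Let $x\in\inte\cL$ and $X\in\cX(x)$, and put $s=x^{-1}$. The arithmetic-geometric mean inequality gives
\[
\det X\,\det S_s\le\big(\Tr(XS_s)/N\big)^N=(r/N)^N .
\]
Since $\det(s)=1/\det(x)$, we obtain $\det X\le C'\det(x)^\kappa$ with a constant $C'$.

Now let $x\in\cL$ be arbitrary, let $X\in\cX(x)$, and choose a positive definite $X_0\in\cX(e)$. For $\tau>0$,
\[
\det(X_0+\tau X)\le C'\det(e+\tau x)^\kappa .
\]
The two determinants are polynomials in $\tau$ with positive leading coefficients, of degrees $\rank X$ and $\rk(x)$. Letting $\tau\to\infty$ gives $\rank X\le\kappa\rk(x)$. The bound for $S$ follows in the same way, directly from (c). \qed

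\section{Proof of Theorem \ref{th:sd}}\label{app:sd}
By transposition, it suffices to compare the singularity degrees of $\cA$ and $\widetilde\cA=\sigma^{-1}(\cA)$, for an affine set $\cA$ that meets $\cL$. By \eqref{eq:pair},
\[
\widetilde\cA^\perp=\{X\in V':\ \pi(X)\in\cA^\perp\}.
\]

\textbf{Step 1.} For a face $F$ of $\cL$, choose $s\in\ri F$, and put
\[
C_F=\{S\in V\cap\Sym^N_+:\sigma(S)\in F\},\qquad
\widetilde F=\{S\succeq0:\cR(S)\subseteq\cN(s)\}.
\]
Let $\bar S\in\cS(s)$ have maximal rank, so that $\bar S\in V\cap\ri\widetilde F$. By \eqref{eq:mono}, $\widetilde F$ is the smallest face of $\Sym^N_+$ containing $C_F$.

If $S\in V\cap\widetilde F$, then $\bar S-\varepsilon S\succeq0$ for small $\varepsilon>0$. Hence $s-\varepsilon\sigma(S)\in\cL$, and so $\sigma(S)\in F$. Therefore $V\cap\widetilde F=C_F$, and since $V$ meets $\ri\widetilde F$, also $V\cap\spn\widetilde F=\spn C_F$. In particular, $\widetilde F_1\subseteq\widetilde F_2$ if and only if $F_1\subseteq F_2$.

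We have $\widetilde\cL=\Sym^N_+$. If $F_{\min}$ is the smallest face containing $\cA\cap\cL$, then $\cA$ meets $\ri F_{\min}$. So $\widetilde F_{\min}$ is the smallest face containing $\widetilde\cA\cap\Sym^N_+$.

\textbf{Step 2.} Consider facial reduction steps $\Phi_{j+1}=\Phi_j\cap X_j^\perp$ for $\widetilde\cA$, with $\Phi_0=\Sym^N_+$. Put $F_0=\cL$ and $F_{j+1}=F_j\cap\pi(X_j)^\perp$. Suppose inductively that $F_j$ is a face with $\widetilde F_j\subseteq\Phi_j$. Then $X_j$ is nonnegative on $C_{F_j}$, so $\pi(X_j)\in F_j^*\cap\cA^\perp$. Thus passing to $F_{j+1}$ is a facial reduction step. Also $X_j$ vanishes on $C_{F_{j+1}}$, so $\widetilde F_{j+1}\subseteq\Phi_{j+1}$. When $\Phi_j=\widetilde F_{\min}$, Step 1 gives $F_j=F_{\min}$. Hence the representation does not decrease the singularity degree.

\textbf{Step 3.} Assume (a), and consider a step $F'=F\cap w^\perp$ for $\cA$. The face $F$ is a product of faces $F^i$. Define $x\in\cL$ by
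\[
x^i=\begin{cases}
w^i&\text{if }F^i=\cL^{n_i},\\
e&\text{if }F^i=\{0\},\\
Jf&\text{if }F^i\text{ is a ray }\R_+f\text{ and }f^Tw^i=0,\\
(f^Tw^i/f_1)\,e&\text{if }F^i\text{ is a ray }\R_+f\text{ and }f^Tw^i>0.
\end{cases}
\]
Then $w-x\in F^\perp$ and $\cL\cap x^\perp=F'$. So $x$ is strictly complementary to the points of $\ri F'$. Strictness gives $X_1\in\cX(x)$ with $\Sym^N_+\cap X_1^\perp=\widetilde{F'}$.

The functional $S\mapsto(w-x)^T\sigma(S)$ on $V$ vanishes on $V\cap\spn\widetilde F=\spn C_F$. It therefore extends to a functional $S\mapsto\Tr(X_2S)$ on $\Sym^N$ that vanishes on $\widetilde F$. The matrix $X=X_1+X_2$ satisfies $\Tr(XS)=w^T\sigma(S)$ on $V$, so $X\in\widetilde\cA^\perp$. On $\widetilde F$, it acts as $X_1$ does. Hence $X\in\widetilde F^*$ and $\widetilde F\cap X^\perp=\widetilde{F'}$. Every step for $\cA$ thus lifts to one step for $\widetilde\cA$. Together with Step 2, this proves (c).

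\textbf{Step 4.} Under (a), a strictly complementary optimal solution of an instance gives one of the counterpart by definition. Conversely, let $X,S$ be a strictly complementary optimal pair, and put $x=\pi(X)$ and $s=\sigma(S)$. For $x'\in\cL\cap s^\perp$ and $X'\in\cX(x')$, we have $\cR(X')\subseteq\ker S=\cR(X)$. So $X-\varepsilon X'\succeq0$, and hence $x-\varepsilon x'\in\cL$, for small $\varepsilon>0$. This means that $x\in\ri(\cL\cap s^\perp)$, which proves (b).

\textbf{Step 5.} Suppose that (a) fails. Then some strictly complementary pair $x,s$ has $\cB(x)+\cN(s)\ne\R^N$. By Lemma \ref{lem:fib}, neither point is interior, so both are nonzero. Consider the instance with $c=s$, $A=s^T$ and $b=0$. It has the strictly complementary optimal solution $(x,0,s)$. Its dual has singularity degree one, with the step given by $w=x$.

By \eqref{eq:mono}, all feasible matrices of the counterpart satisfy $\cR(X)\subseteq\cB(x)$ and $\cR(S)\subseteq\cN(s)$. Hence (b) fails. The matrices available for a first facial reduction step on the dual side are exactly the primal feasible $X$. Their kernels contain $\cB(x)^\perp$, which is strictly larger than $\cN(s)$. So one step does not reach the smallest face, and (c) fails as well. \qed

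\end{document}
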